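# The Cost of Monotone Linesearch Near Singular Solutions of Nonlinear Equations with Lipschitzian or Calm Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods started near a singular solution, along a null direction of 2-regularity, converge with ratio $1/2$. If the derivative is strongly semismooth, the Armijo linesearch with parameter $\sigma<3/4$ ultimately accepts the full step. It has been suggested that calmness of the derivative, together with strong semismoothness of its singular part, should be enough for this theory. We show that this is true for convergence but false for acceptance of the full step, and we determine the resulting loss for the Euclidean residual. Suppose the derivative is also Lipschitz-continuous, with normalized constant $\kappa$. Then the threshold $3/4$ becomes exactly $1-\kappa/4$. For fixed linesearch parameters with $\sigma<3/4$, backtracking needs $\Theta(\kappa)$ iterations per halving of the error in the worst case. The best choice of stepsizes in $(0,1]$ keeping the residual monotone, made with full knowledge of the equation, needs $\Theta(\sqrt\kappa)$. Without Lipschitz continuity there is no rate at all: for such linesearch parameters and any prescribed rate, we construct an equation in the plane on which the Newton method with linesearch is slower than this rate from every starting point with a nonsingular Jacobian. The examples can be realized by locally strongly monotone complementarity problems.

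**Keywords** Nonlinear equation · Singular solution · 2-Regularity · Perturbed Newton method · Linesearch · Acceptance of the full step · Lower bound · Nonlinear complementarity problem

**Mathematics Subject Classification** 49J52 · 65J15 · 65K15 · 90C33

## 1 Introduction

The behavior of the Newton method near singular solutions of smooth equations was described by Griewank [7, 8]. Under a second-order regularity condition, the method converges from a starlike domain with asymptotic ratio $1/2$, and this pattern can be exploited for acceleration. Oberlin and Wright [13] extended the theory to equations with strongly semismooth derivatives. Izmailov, Kurennoy, and Solodov [9] extended it to a perturbed Newton framework that includes the Levenberg–Marquardt and LP-Newton methods. The solutions in question are critical in the sense of [10].

A method with linesearch inherits this pattern if it ultimately takes full steps. For smooth equations and the basic Newton method, this was established by Fischer, Izmailov, and Solodov [6]; see also [5]. The work closest to ours is that of Fischer, Izmailov, and Jelitte [4]. They prove local convergence [4, Theorem 3.1] and ultimate acceptance of the full step for Armijo parameters $\sigma<3/4$ [4, Theorem 4.1], for perturbed Newton methods and strongly semismooth derivatives.

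In [4, Sect. 2] it is remarked, without proof, that the smoothness hypothesis can be relaxed. The derivative would only be calm at the solution, and strong semismoothness would be imposed only on its singular part, i.e., its projection onto the orthogonal complement of the range of the Jacobian at the solution. This is a natural setting. For example, the smooth reformulation of a complementarity problem with a merely Lipschitzian Jacobian falls into it under a linear independence condition (see Sect. 7).

We determine how much of the theory survives this relaxation. Convergence of the full-step methods does, while acceptance of the full step does not. The theorems as stated in [4] are not affected. Assume the relaxed hypothesis and 2-regularity in a null direction, and consider starting points near the solution along that direction. If the derivative is Lipschitz-continuous, let $\kappa\ge1$ be its Lipschitz constant divided by the size of the singular second-order term in that direction. For the Euclidean residual we prove the following.

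- The full step is accepted if $\sigma<1-\kappa/4$. If $\sigma>1-\kappa/4$, it can be rejected infinitely often.
- For fixed linesearch parameters with $\sigma<3/4$, the worst-case asymptotic number of iterations per halving of the error is of order $\kappa$. Without linesearch, this number is 1.
- No choice of stepsizes in $(0,1]$ with a nonincreasing residual can improve the worst-case order beyond $\sqrt\kappa$. Stepsizes attaining this order always exist.
- If the derivative is only calm, the basic Newton method with linesearch can converge arbitrarily slowly, for any fixed parameters with $\sigma<3/4$.

The first three statements cover the whole class of perturbed Newton directions in [4, Theorem 4.1].

Several ingredients are known. Our upper bound for backtracking uses the standard residual estimate for damped Newton steps (see, e.g., [14]), and Lemma 3.1 adapts the local analysis in [4, 9]. Residual-based damping is known to be overly cautious for ill-conditioned equations [2], and curved valleys are known to force descent paths to have many segments [12]. Worst-case constructions are also common in global complexity analysis [1, 15]. The lower bounds below are of a different kind: they are asymptotic, they concern one fixed equation in two variables, and they hold for all starting points in a region from which the full-step method converges with ratio $1/2$.

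Section 2 states the assumptions, and Sect. 3 gives the convergence results that remain valid. Section 4 contains the lower bounds for Lipschitzian derivatives, and Sect. 5 shows that the square-root bound is attained. Section 6 treats calm derivatives, and Sect. 7 complementarity problems.

As for notation, all vector norms are Euclidean, and matrix norms are the induced ones. Given a solution $\bar u$ of $\Phi(u)=0$, we write $u=u_1+u_2$ with $u_1\in(\ker\Phi'(\bar u))^\perp$ and $u_2\in\ker\Phi'(\bar u)$. The orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$ is denoted by $\Pi$. Coordinates in the plane are $(x,y)$.

## 2 Preliminaries and Problem Setting

Let $\Phi:\mathbb R^p\to\mathbb R^p$ and $\Phi(\bar u)=0$. Until Sect. 7 we take $\bar u=0$.

A mapping $\Psi$ is strongly semismooth at $0$ if it is Lipschitz-continuous near $0$, directionally differentiable at $0$, and $\Psi(u)-\Psi(0)-Ju=O(\|u\|^2)$ uniformly over $J$ in Clarke's generalized Jacobian of $\Psi$ at $u$. Suppose $\Pi\Phi'$ has this property, and let $D(u)$ be its directional derivative at $0$ in the direction $u$. By [4, (2)–(5)] applied to $\Pi\Phi$, the mapping $D$ is positively homogeneous and Lipschitz-continuous, and
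$$
\Pi\Phi'(u)=D(u)+O(\|u\|^2),\qquad \Pi\Phi(u)=\tfrac12D(u)u+O(\|u\|^3).\tag{1}
$$

The relaxed setting suggested in [4] is the following.

**(A)** The mapping $\Phi$ is differentiable near $0$, its derivative is calm at $0$, i.e., $\Phi'(u)-\Phi'(0)=O(\|u\|)$, and $\Pi\Phi'$ is strongly semismooth at $0$. Moreover, $\Phi$ is 2-regular in a unit direction $\bar v\in\ker\Phi'(0)$, i.e., $D(\bar v)$ maps $\ker\Phi'(0)$ bijectively onto $(\operatorname{im}\Phi'(0))^\perp$.

Set $\beta:=\|D(\bar v)\bar v\|>0$ and
$$
K_{\varepsilon,\delta}:=\{u\mid 0<\|u\|\le\varepsilon,\ \|u/\|u\|-\bar v\|\le\delta\}.
$$
We will often make the following additional assumption, in which necessarily $\kappa\ge1$.

**(L)** The derivative $\Phi'$ is Lipschitz-continuous near $0$ with constant $\kappa\beta$.

The perturbed Newton direction $v$ at $u$ is defined by
$$
\Phi(u)+(\Phi'(u)+\Omega(u))v=\omega(u).\tag{2}
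$$
The perturbations are those allowed in [4, Theorem 4.1].

**(P)** On some set $K_{\varepsilon,\delta}$, it holds that $\Omega(u)=O(\|u_1\|+\|u\|^2)$ and $\omega(u)=O(\|u\|\|u_1\|+\|u\|^3)$.

The basic Newton method corresponds to $\Omega\equiv0$ and $\omega\equiv0$. A *damped sequence* is any sequence $u^{k+1}=u^k+\alpha_kv^k$, where $\alpha_k\in(0,1]$ and $v^k$ solves (2) at $u^k$. The linesearch algorithm studied in [4] is a particular case.

**Algorithm 2.1** Fix $\sigma,\theta\in(0,1)$ and $u^0$. While $\Phi(u^k)\ne0$, compute $v^k$ from (2) and set $u^{k+1}=u^k+\alpha_kv^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying
$$
\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|.\tag{3}
$$

We measure the number of iterations per halving of the error by
$$
\mathcal N_-:=\liminf_{k\to\infty}\frac{k}{\log_2(1/\|u^k\|)},\qquad
\mathcal N_+:=\limsup_{k\to\infty}\frac{k}{\log_2(1/\|u^k\|)}.
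$$
Convergence with asymptotic ratio $1/2$ gives $\mathcal N_-=\mathcal N_+=1$. No attempt is made below to optimize absolute constants.

## 3 Local Convergence of Damped Perturbed Newton Methods

For $u_2\neq0$, set
$$
r(u):=\|u_2\|,\qquad t(u):=-\log_2r(u),\qquad q(u):=\|u_1\|/r(u)+C_0r(u),
$$
where $C_0\ge1$ is fixed in the next proof. We omit the argument $u$ when it is clear, and write $r_k,t_k,q_k$ for the values at $u^k$.

**Lemma 3.1** *Let (A) and (P) hold, and let $\widehat\varepsilon,\widehat\delta>0$ be small enough.*

*(a) For $u\in K_{\widehat\varepsilon,\widehat\delta}$, equation (2) has a unique solution $v$, and*
$$
v=-\tfrac12u_2+O(qr),\qquad u_1+v_1=O(r^2),\qquad \Phi(u)+\Phi'(u)v=O(qr^2).\tag{4}
$$
*For every $\alpha\in(0,1]$, the values $t^+,q^+$ at $u+\alpha v$ satisfy*
$$
\alpha/3\le t^+-t\le2\alpha,\qquad t^+-t=-\log_2(1-\alpha/2)+O(\alpha q),\qquad q^+\le(1-\alpha/6)q.\tag{5}
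$$

*(b) There exist $\varepsilon,\delta>0$ such that every damped sequence starting in $K_{\varepsilon,\delta}$ stays in $K_{\widehat\varepsilon,\widehat\delta}$ and satisfies $\sum\alpha_kq_k<\infty$. If $\sum\alpha_k=\infty$, then $q_k\to0$ and $u^k\to0$. If $\alpha_k=1$ for all large $k$, then $t_k-k$ converges and $\|u^{k+1}\|/\|u^k\|\to1/2$.*

*Proof* By calmness, (1), and (P), the matrix
$$
J(u):=(I-\Pi+\|u\|^{-1}\Pi)(\Phi'(u)+\Omega(u))
$$
tends to $\Phi'(0)+D(\bar v)$, uniformly on $K_{\widehat\varepsilon,\widehat\delta}$, as $\widehat\varepsilon,\widehat\delta\to0$. The two summands have orthogonal ranges and, by 2-regularity, no common nonzero null vector. Hence $J(u)^{-1}$ exists and is bounded, and (2) is uniquely solvable.

Set $e:=v+u_1+u_2/2$. Then
$$
(\Phi'(u)+\Omega(u))e=-\Phi(u)+\omega(u)+(\Phi'(u)+\Omega(u))(u_1+u_2/2).
$$
By calmness, the $(I-\Pi)$-component of the right-hand side is $O(r^2)$. By (1), its $\Pi$-component is $\frac12D(u)u_1+O(r\|u_1\|+r^3)$. Applying $J(u)^{-1}$ gives $e=O(\|u_1\|+r^2)$. The $(I-\Pi)$-component of the equation then gives $\Phi'(0)e_1=O(r^2)$, so $\|e_1\|\le C_1r^2$ for some $C_1\ge1$. Take $C_0:=18C_1$. These estimates and (P) yield (4).

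We have $u_2^+=(1-\alpha/2)u_2+\alpha e_2$, and we may assume that $\|e_2\|\le r/6$. Thus
$$
1-2\alpha/3\le r^+/r\le1-\alpha/3,
$$
and the first two relations in (5) follow. Since $u_1^+=(1-\alpha)u_1+\alpha e_1$,
$$
q^+\le(1-\alpha/3)\|u_1\|/r+3\alpha C_1r+(1-\alpha/3)C_0r\le(1-\alpha/6)q.
$$

As long as a damped sequence stays in $K_{\widehat\varepsilon,\widehat\delta}$, both $r_k$ and $q_k$ decrease, and $\sum\alpha_kq_k\le6q_0$. The unit vector $u_2^k/r_k$ changes by $O(\alpha_kq_k)$ in one step, and differs from $u^k/\|u^k\|$ by $O(q_k)$. The direction of each new iterate is therefore within $\delta+O(q_0)$ of $\bar v$. As $q_0=O(\varepsilon+\delta)$, induction shows that the sequence never leaves $K_{\widehat\varepsilon,\widehat\delta}$ if $\varepsilon,\delta$ are small. The remaining assertions follow from (5). □

*Remark 3.1* The stabilized methods considered in [4, 9] satisfy (P) under (A). Indeed, the proof above gives $\Phi'(u)^{-1}=O(\|u\|^{-1})$, and $\Phi(u)=O(\|u_1\|+\|u\|^2)$. The Levenberg–Marquardt direction with parameter $\|\Phi(u)\|^\tau$, $\tau\ge2$, solves (2) with $\Omega(u)=\|\Phi(u)\|^\tau\Phi'(u)^{-\top}$ and $\omega=0$. For the LP-Newton subproblem [4, (37)], comparison with the Newton direction shows that any solution satisfies (2) with $\Omega=0$ and $\omega(u)=O(\|u\|\|\Phi(u)\|)$.

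**Theorem 3.1** *Let (A), (L), and (P) hold, and let $\sigma,\theta\in(0,1)$. There exist $\varepsilon,\delta>0$ such that, for every $u^0\in K_{\varepsilon,\delta}$, Algorithm 2.1 converges to $0$, and the following assertions hold.*

*(a) $\mathcal N_+\le3\kappa/(\theta(1-\sigma))$.*

*(b) If $\sigma<1-\kappa/4$, then $\alpha_k=1$ for all $k$.*

*(c) If $\sigma<3/4$ and $\Phi'$ is directionally differentiable at $0$, then $\alpha_k=1$ for all large $k$.*

*Proof* By (L) and (4),
$$
\|\Phi(u+\alpha v)\|\le(1-\alpha)\|\Phi(u)\|+\kappa\beta\alpha^2r^2/8+O(\alpha qr^2).
$$
By (1), $\|\Pi\Phi(u)\|/r^2\to\beta/2$ uniformly on $K_{\widehat\varepsilon,\widehat\delta}$ as $\widehat\varepsilon,\widehat\delta\to0$. For any $\eta>0$ we can therefore ensure that
$$
\|\Phi(u+\alpha v)\|\le(1-\alpha+\eta\alpha+\kappa\alpha^2/4)\|\Phi(u)\|\tag{6}
$$
for all $u\in K_{\widehat\varepsilon,\widehat\delta}$ and $\alpha\in(0,1]$. This gives (b). It also shows that every $\alpha\le(1-\sigma)/\kappa$ satisfies (3), so $\alpha_k\ge\theta(1-\sigma)/\kappa$. Lemma 3.1 now yields convergence and (a).

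For (c) we follow the idea of [4, 6]. Let $\widetilde D(u)$ be the directional derivative of $\Phi'$ at $0$. Since $\Phi'$ is Lipschitz-continuous, so is $\widetilde D$, and
$$
\Phi'(u)=\Phi'(0)+\widetilde D(u)+o(\|u\|),\qquad \Phi(u)=\Phi'(0)u+\tfrac12\widetilde D(u)u+o(\|u\|^2).
$$
Substituting this into (4) and using $q_k\to0$ gives $u_1^k+v_1^k=o(r_k^2)$. Hence
$$
\|u_1^{k+1}\|/r_{k+1}^2\le(1-\alpha_k^2/4+o(1))\|u_1^k\|/r_k^2+o(1).
$$
The stepsizes are bounded away from zero, so $u_1^k=o(r_k^2)$. Consequently $\Phi(u^k+v^k)=\frac14\Phi(u^k)+o(r_k^2)$, which proves (c). □

## 4 Lower Bounds for Equations with Lipschitzian Derivatives

By Theorem 3.1(c), for $\sigma<3/4$ a lasting slowdown requires the second-order behavior of $\Phi$ to keep changing as the solution is approached. Alternating between two quadratic mappings turns out to be enough.

*Example 4.1* Given $\kappa\ge1$ and $\ell\ge10$, set $M:=\sqrt{\kappa^2-1}$. For integers $j$, call the intervals $[j\ell,j\ell+6]$ *curved* and the intervals $[j\ell+6,(j+1)\ell]$ *flat*. Let $g$ be the even function with Lipschitzian derivative such that $g(0)=g'(0)=0$ and, almost everywhere,
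$$
g''(y)=\begin{cases}M&\text{if }-\log_2|y|\text{ lies in a curved interval},\\0&\text{otherwise}.\end{cases}
$$
Define
$$
\Phi(x,y):=(x+g(y),\ y^2/2).
$$
Its only zero is $0$, the mapping $\Pi\Phi'$ is linear, and $\Phi'$ is Lipschitz-continuous with constant $\sqrt{M^2+1}=\kappa$. Thus (A) and (L) hold with $\bar v=(0,1)$ and $\beta=1$.

For this mapping and $y>0$, set
$$
z:=2(x+g(y))/y^2,\qquad R:=\sqrt{1+z^2},
$$
so that $\|\Phi(u)\|=4^{-t}R/2$. Let $v=(v_x,v_y)$ solve (2). Taylor's formula and (4) give
$$
\Phi(u+\alpha v)=\frac{y^2}{2}\Big((1-\alpha)(z,1)+\frac{\alpha^2}{4}(m,1)+O(\alpha q)\Big),\tag{7}
$$
where
$$
m:=2\int_0^1(1-s)g''(y+s\alpha v_y)\,ds\in[0,M].
$$
If $t$ stays in one curved interval during the step, then $m=M$. If it stays in one flat interval, then $m=0$.

Consider a damped sequence as in Lemma 3.1(b), with $t_k\to\infty$ and nonincreasing residual. Dividing the two components of (7), we obtain
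$$
|z_{k+1}-(1-\lambda_k)z_k-\lambda_km_k|\le\eta_kR_k,\qquad \lambda_k:=\frac{\alpha_k^2}{(2-\alpha_k)^2}\in\Big[\frac{\alpha_k^2}4,1\Big].\tag{8}
$$
Here $\eta_k=O(\alpha_kq_k)$, so $\sum\eta_k<\infty$. Monotonicity of the residual means that
$$
R_l\le4^{t_l-t_k}R_k\quad\text{for }l\ge k.\tag{9}
$$
For large $j$, let $k_j$ be the last index with $t_k\le j\ell$, and set
$$
n_j:=k_{j+1}-k_j,\qquad\rho_j:=R_{k_j},\qquad\Gamma:=4^{10}.
$$
By (5), $t_{k_j}>j\ell-2$. Hence (9) gives
$$
R_k\le\Gamma\rho_j\quad\text{whenever }j\ell\le t_k\le j\ell+8.\tag{10}
$$

The next lemma says that a curved interval can be crossed quickly only if the normalized residual $R$ is already large on arrival.

**Lemma 4.1** *For any such sequence, $n_j\ge M/(24\Gamma\rho_j)$ for all large $j$.*

*Proof* Since $n_j\ge1$, we may assume that $\Gamma\rho_j\le M/2$. Consider the steps that begin and end in $[j\ell,j\ell+6]$. They are consecutive, there are at most $n_j$ of them, and by (5) they increase $t$ by at least 2. Their stepsizes therefore sum to at least 1.

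For these steps, $m_k=M$ and $M-z_k\ge M/2$. Summing (8) over them and using (10), we get for large $j$
$$
\frac M8\sum\alpha_k^2\le\sum\lambda_k(M-z_k)\le3\Gamma\rho_j.
$$
By the Cauchy–Schwarz inequality, $\sum\alpha_k^2\ge1/n_j$. □

Backtracking always arrives with small $R$, because a full step inside a flat interval nearly annihilates $z$.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, and let $\Phi$ be the mapping in Example 4.1 with $\ell=9+\sqrt2$. For any perturbations satisfying (P) and any $\sigma,\theta\in(0,1)$, there exist $\varepsilon,\delta>0$ such that every run of Algorithm 2.1 starting in $K_{\varepsilon,\delta}$ satisfies the following.*

*(a) If $\sigma>1-\kappa/4$, the full step is rejected infinitely often.*

*(b) If $\sigma<3/4$, then $\mathcal N_-\ge c\kappa$.*

*Proof* By Theorem 3.1, the run converges to $0$.

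(a) Suppose that $\alpha_k=1$ for all large $k$. Then $t_k-k$ converges by Lemma 3.1. Since $\ell$ is irrational, $\operatorname{dist}(t_k,\ell\mathbb Z)\to0$ along a subsequence. Along it, step $k-1$ lies in a flat interval and step $k$ in a curved one, up to portions whose relative length tends to zero. Thus $m_{k-1}\to0$ and $m_k\to M$. By (7) with $\alpha=1$, we get $z_k\to0$ and $z_{k+1}\to M$. Therefore, along the subsequence,
$$
\frac{\|\Phi(u^{k+1})\|}{\|\Phi(u^k)\|}\to\frac{\sqrt{1+M^2}}4=\frac\kappa4>1-\sigma,
$$
contradicting (3).

(b) For large $j$, let $k$ be the last index with $t_k\le j\ell-2$. By (5), the full step from $u^k$ lies within $[j\ell-4,j\ell]$, which is part of a flat interval. By (7),
$$
\Phi(u^k+v^k)=\tfrac12y_k^2\big((0,1/4)+O(q_k)\big).
$$
As $\sigma<3/4$ and $R_k\ge1$, this step is accepted, and $R_{k+1}\le2$. Since $j\ell-2<t_{k+1}\le j\ell$, (9) gives $\rho_j\le32$. Lemma 4.1 then yields $\mathcal N_-\ge M/(768\,\Gamma\ell)$. Also $\mathcal N_-\ge1/2$ by (5). As $\kappa\le1+M$, the assertion follows. □

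In particular, for $\kappa\ge4$ no value of $\sigma$ ensures ultimate acceptance of the full step.

A more careful rule might take short steps in flat intervals so as to keep $R$ large. Making these intervals longer limits what it can gain.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, and let $\Phi$ be the mapping in Example 4.1 with $\ell=10+\sqrt M$. For any perturbations satisfying (P), there exist $\varepsilon,\delta>0$ such that every damped sequence starting in $K_{\varepsilon,\delta}$ with nonincreasing $\|\Phi(u^k)\|$ satisfies*
$$
\mathcal N_-\ge c\sqrt\kappa.
$$

*Proof* If $t_k$ is bounded, then $\mathcal N_-=\infty$. So let $t_k\to\infty$.

For large $j$, let $k'$ be the first index with $t_{k'}\ge j\ell+6$. Then $t_{k'}\le j\ell+8$, and $R_{k'}\le\Gamma\rho_j$ by (10). The steps $k',\dots,k_{j+1}-1$ lie in a flat interval and increase $t$ by at least $\ell-10=\sqrt M$. By (5) and the Cauchy–Schwarz inequality, these steps satisfy
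$$
\sum\alpha_k\ge\sqrt M/2,\qquad\sum\lambda_k\ge M/(16n_j).
$$
For them, (8) holds with $m_k=0$. It implies first that $R_{k+1}\le(1+\eta_k)R_k$, so that $R_k\le2\Gamma\rho_j$ throughout. Iterating (8) and using $\sum\eta_k<\infty$, we then get
$$
\rho_{j+1}\le1+|z_{k_{j+1}}|\le1+\Gamma\rho_j\big(e^{-M/(16n_j)}+o(1)\big)\quad\text{as }j\to\infty.\tag{11}
$$
In particular, $\rho_{j+1}\le2\Gamma\rho_j$ for all large $j$.

Fix an absolute constant $c_1>0$ such that
$$
24\Gamma c_1+\Gamma e^{-1/(16c_1)}<1/(2\Gamma).
$$
If $j$ is large and $n_j\le c_1M$, Lemma 4.1 gives $1/\rho_j\le24\Gamma c_1$, and then (11) gives $\rho_{j+1}\le\rho_j/(2\Gamma)$.

Since $\rho_j\ge1$ for all $j$, at least $J/2-O(1)$ of the indices $j\le J$ must satisfy $n_j>c_1M$. Hence
$$
\mathcal N_-\ge\frac{c_1M}{2(10+\sqrt M)}.
$$
Together with $\mathcal N_-\ge1/2$, this proves the theorem. □

*Remark 4.1* For the basic Newton method, (7) holds without the error term at every point with $y\ne0$. The proofs then apply to every starting point with a nonsingular Jacobian.

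This also has a consequence under the original assumptions of [4]. Let $1-\kappa/4<\sigma<3/4$, and modify the mapping in Theorem 4.1 by setting $g''=0$ for $|y|<2^{-T}$. Its derivative becomes piecewise linear, hence strongly semismooth. Starting with the same $y_0$ and $z_0$, the values $y_k,z_k,\alpha_k$ are unchanged while $t_k\le T-1$. As $T$ is arbitrary, the index from which [4, Theorem 4.1] guarantees full steps cannot be bounded in terms of $\kappa,\sigma,\theta$, and the initial residual.

## 5 Attainability of the Square-Root Bound

We now show that the exponent in Theorem 4.2 is exact, in any dimension and for any corank. The stepsizes will be chosen using the values of $\Phi$ along a whole segment. The result is thus a statement about what monotone rules can achieve, and is not meant as a practical algorithm.

We first consider a model of the iteration along a ray. Let $\Lambda\ge1$, and let $G:[1/2,1]\to\mathbb R^p$ be continuously differentiable, with
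$$
E(a,b):=G(b)-G(a)-G'(a)(b-a),\qquad\|E(a,b)\|\le\Lambda(a-b)^2.
$$
For $1/2\le b<a\le1$ and $d:=a-b$, a *move* takes a state $(a,Z)$ to $(b,Z^+)$, where
$$
Z^+:=(1-d^2/b^2)Z+E(a,b)/b^2.\tag{12}
$$
With $\alpha:=2d/a\in(0,1]$, this reads $b^2Z^+=(1-\alpha)a^2Z+E(a,b)$. So $a^2Z$ plays the role of the residual. Call the move *admissible* if $b\|Z^+\|\le a\|Z\|$, and *tight* if equality holds. An admissible move multiplies the norm of the model residual by at most $1-\alpha/2$.

**Lemma 5.1** *Let $\Delta:=10^{-4}$. From any state $(1,Z_0)$ with $\|Z_0\|\ge1$, there is a chain of $N\ge1$ admissible moves through states $(y_i,Z_i)$ such that $\|Z_N\|\ge\|Z_0\|/2$ and*
$$
N\le\frac6\Delta\sqrt\Lambda\,(1-y_N)+8\Lambda\Big(\frac1{\|Z_0\|}-\frac1{\|Z_N\|}\Big).\tag{13}
$$

*Proof* Set $R:=\|Z_0\|$.

*Case 1: some move from $(1,Z_0)$ is not admissible.* By (12), every move from this state satisfies $b\|Z^+\|\le bR+2\Lambda d^2$. So moves with $d<R/(2\Lambda)$ are admissible and not tight. By continuity, there is a tight move with $d\ge R/(2\Lambda)$. For it,
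$$
1/R-1/\|Z^+\|=d/R\ge1/(2\Lambda),
$$
and (13) holds with $N=1$.

In the remaining cases, all moves from $(1,Z_0)$ are admissible.

*Case 2: $\|G'(y)-G'(1)\|\ge5R$ for some $y\in[1-\Delta,1]$.* Let $y_*$ be the largest such $y$. For $a\in[y_*,1]$, let $Z(a)$ be the result of the move from 1 to $a$, with $Z(1):=Z_0$. Then $\|E(1,a)\|\le5R\Delta$, and hence $\|Z(a)-Z_0\|\le R/4$.

Consider a second move, from $(a,Z(a))$ to $1/2$. If it is admissible, (12) gives $4\|E(a,1/2)\|\le3\|Z(a)\|$, so $\|E(a,1/2)\|\le R$. It is admissible for $a=1$. If it were also admissible for $a=y_*$, the identity
$$
E(1,1/2)=E(1,a)+E(a,1/2)+(G'(a)-G'(1))(1/2-a)
$$
would give $5R(1/2-\Delta)\le2R+5R\Delta$, which is false.

Hence the second move is tight for some $a\in(y_*,1]$. We obtain a chain with $N\le2$, $y_N=1/2$, and $\|Z_N\|=2a\|Z(a)\|\ge R$. It satisfies (13).

*Case 3: $\|G'(y)-G'(1)\|<5R$ on $[1-\Delta,1]$.* In this interval, $\|E(a,b)\|\le10Rd$. By (12) and induction, any chain in it starting at $(1,Z_0)$ satisfies
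$$
\|Z_{i+1}-Z_i\|\le11R(y_i-y_{i+1}),\qquad\|Z_i-Z_0\|\le11R\Delta.\tag{14}
$$
Set $e:=Z_0/R$, and for $0\le s<s'\le\Delta$ define
$$
\varphi(s):=\langle e,G(1-s)\rangle-2Rs^2,\qquad m(s,s'):=\frac{\varphi(s')-\varphi(s)}{s'-s},\qquad f(s,s'):=m(s,s')-\varphi'(s).
$$
The oscillation of $\varphi'$ on $[0,\Delta]$ is at most $11R$.

For the move from $a=1-s$ to $b=1-s'$, write $f=f(s,s')$. Then $fd=\langle e,E(a,b)\rangle-2Rd^2$. Since $0\le\langle e,Z\rangle\le2R$, (12) gives
$$
fd/b^2\le\langle e,Z^+-Z\rangle\le(f+2R\Delta)d/b^2.\tag{15}
$$

Every such move with $f\le R/2$ is admissible. Indeed, $\|Z^+/\|Z^+\|-e\|\le22\Delta$ by (14), and hence
$$
\|Z^+\|-\|Z\|\le\Big\langle\frac{Z^+}{\|Z^+\|},Z^+-Z\Big\rangle\le\Big(\frac{1/2+2\Delta}{(1-\Delta)^2}+242\Delta\Big)Rd\le\frac db\|Z\|.
$$

This criterion does not depend on the earlier moves, so we can construct the chain backwards. Set
$$
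h:=\frac{\Delta}{4\sqrt\Lambda},\qquad\mu(s):=\min_{[0,s]}\varphi'.
$$
Start with $s'=\Delta$. While $s'>2h$, choose its predecessor $s$ by one of the following rules, and then replace $s'$ by $s$. The rules are exhaustive because $f(\cdot,s')$ is continuous.

(i) If $0\le f(s,s')\le R/2$ for some $s\in[0,s'-h]$, take this $s$. Then $d\ge h$ and $fd\ge0$.

(ii) If $f(\cdot,s')>R/2$ on $[0,s'-h]$, take $s\in(s'-h,s')$ with $f(s,s')=R/2$. It exists because $f(s,s')\to0$ as $s\to s'$. Since $f\le\Lambda d$, we have $d\ge R/(2\Lambda)$ and $fd\ge R^2/(4\Lambda)$.

(iii) If $f(\cdot,s')<0$ on $[0,s'-h]$, use the mean value theorem to take $s\in[s'-2h,s'-h]$ with $\varphi'(s)=m(s'-2h,s'-h)$.

We need a lower bound for $fd$ under rule (iii). The derivative of $m(\cdot,s')$ at $\tau$ is $f(\tau,s')/(s'-\tau)$, which is negative on $[0,s'-h]$. Thus $m(s'-2h,s')\le m(\tau,s')<\varphi'(\tau)$ for all $\tau\le s'-2h$, and so $m(s'-2h,s')\le\mu(s'-2h)$. It follows that
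$$
\varphi'(s)=2m(s'-2h,s')-m(s'-h,s')\le2\mu(s'-2h)-\mu(s').
$$
As $m(s,s')\ge\mu(s')$ and $d\le2h$, we obtain
$$
fd\ge-4h\big(\mu(s'-2h)-\mu(s')\big).\tag{16}
$$

The lengths of these moves are bounded below, so the construction reaches $s'\le2h$. If $s'>0$, add an initial move with $s=0$. It is admissible because it starts at $(1,Z_0)$, and it has $fd\ge-22hR$. All other moves have $f\le R/2$. The whole chain is therefore admissible, and $y_N=1-\Delta$.

The endpoints $s'$ at which rule (iii) is used are at least $h$ apart. Hence the intervals $(s'-2h,s']$ split into two families of disjoint intervals. Since $\mu$ is nonincreasing with oscillation at most $11R$, the right-hand sides of (16) sum to at least $-88hR$.

Let $n$ be the number of moves of type (ii). Summing the left inequality in (15), with $1\le b^{-2}\le2$, gives
$$
\|Z_N\|-R\ge\langle e,Z_N-Z_0\rangle\ge nR^2/(4\Lambda)-220hR.
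$$
By (14), $R/2\le\|Z_N\|\le2R$. As $R\ge1$,
$$
\frac1R-\frac1{\|Z_N\|}\ge\frac n{8\Lambda}-440h.
$$
The other moves number at most $\Delta/h+1\le5\sqrt\Lambda$. Since $3520\Lambda h\le\sqrt\Lambda$, (13) follows. □

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let (A), (L), and (P) hold, and let $\sigma\in(0,1/2)$. Then there exist $\varepsilon,\delta>0$ such that from every $u^0\in K_{\varepsilon,\delta}$ there starts a damped sequence that converges to $0$, satisfies (3) with $\alpha=\alpha_k$ for all $k$, and has*
$$
\mathcal N_+\le C\sqrt\kappa.
$$

*Proof* Take $\widehat\varepsilon,\widehat\delta$ so small that (6) holds with $\eta=1/4$, and that
$$
Z(u):=4\Phi(u)/(\beta r(u)^2)
$$
has norm at least 1 on $K_{\widehat\varepsilon,\widehat\delta}$. By Lemma 3.1, we can keep all damped sequences in this set, with $q$ as small as we wish.

We choose the stepsizes in blocks. Let $u$ be the first iterate of a block, with $r=r(u)$ and $q=q(u)$. Apply Lemma 5.1 with
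$$
G(y):=4\Phi(yu_2)/(\beta r^2),\qquad\Lambda:=2\kappa,\qquad Z_0:=Z(u).
$$
By (13), $N$ is bounded in terms of $\kappa$. Number the iterates of the block as $u^0=u,\dots,u^N$, and use the stepsizes $\alpha_i:=2(1-y_{i+1}/y_i)$. All constants in the $O$-terms below are independent of the block.

By (4) and (5),
$$
u^i=y_iu_2+O(qr),\qquad v^i=-\tfrac12y_iu_2+O(qr).
$$
Insert these relations into the integral in
$$
\Phi(u^{i+1})=\Phi(u^i)+\alpha_i\Phi'(u^i)v^i+\int_0^{\alpha_i}\big(\Phi'(u^i+\tau v^i)-\Phi'(u^i)\big)v^i\,d\tau.
$$
By (L) and (4), the vectors $Y_i:=4\Phi(u^i)/(\beta r^2)$ satisfy
$$
Y_{i+1}=(1-\alpha_i)Y_i+E(y_i,y_{i+1})+O(q).
$$
Hence $Y_i=y_i^2Z_i+O(q)$, and admissibility gives
$$
\|Y_{i+1}\|\le(1-\alpha_i/2)\|Y_i\|+O(q).
$$
For small $q$ we have $\|Y_i\|\ge1/5$, so this implies (3) whenever $\alpha_i>1/\kappa$. If $\alpha_i\le1/\kappa$, then (3) follows from (6).

Furthermore,
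$$
1/\|Z(u^N)\|=1/\|Z_N\|+O(q),\qquad t(u^N)-t(u^0)\ge1-y_N-O(q).
$$
For small $q$, these errors change the right-hand side of (13) by at most $1/2\le N/2$. Thus
$$
\frac N2\le\frac6\Delta\sqrt\Lambda\,\big(t(u^N)-t(u^0)\big)+8\Lambda\Big(\frac1{\|Z(u^0)\|}-\frac1{\|Z(u^N)\|}\Big).
$$
When these inequalities are summed over the blocks, the last term telescopes. Returning to the global numbering, at the end of each block we have
$$
k\le(12/\Delta)\sqrt{2\kappa}\,(t_k-t_0)+32\kappa.
$$
The block lengths are bounded, so the theorem follows. □

## 6 Arbitrarily Slow Convergence Under Calmness

We now drop (L) and keep exactly the assumption (A).

**Theorem 6.1** *Let $\sigma\in(0,3/4)$ and $\theta\in(0,1)$, and let $\{\zeta_k\}$ be a positive sequence tending to zero. There is a continuously differentiable $\Phi:\mathbb R^2\to\mathbb R^2$, infinitely differentiable outside its only zero $0$, which satisfies (A) and has a nonsingular Jacobian whenever $y\ne0$, such that for every starting point with $y\ne0$:*

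*(a) the basic Newton method with full steps converges to $0$ with asymptotic ratio $1/2$;*

*(b) Algorithm 2.1 with the basic Newton directions converges to $0$, but $\|u^k\|\ge\zeta_k$ for all large $k$.*

The construction adds to a quadratic mapping an oscillating term with tiny values but with a substantial effect on the Newton direction. Its frequency is tuned to a very short backtracking step, so that an iterate forced to take this step lands where it has to take it again.

*Proof* Fix $b\in(0,1]$ with $\sqrt{1+b^2}<4(1-\sigma)$. For $y\ne0$, use the variables $\xi:=2x/y^2$ and $t:=-\log_2|y|$. We will take
$$
\Phi(x,y):=\Big(x+\frac{y^2}2\big(b+w(\xi,t)\big),\ \frac{y^2}2\Big),\qquad\Phi(x,0):=(x,0),\tag{17}
$$
with a smooth function $w$ such that $|w_\xi|\le1/2$. The partial derivatives of the first component are
$$
1+w_\xi\quad\text{and}\quad y\,(b+w-\xi w_\xi-w_t/\ln4).\tag{18}
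$$
The Newton direction is therefore
$$
v=(-x+sy^2/2,\ -y/2),\qquad s:=-\frac{w_t}{(1+w_\xi)\ln4}.\tag{19}
$$
A step of size $\alpha$ leads to
$$
\xi^+=\frac{(1-\alpha)\xi+\alpha s}{(1-\alpha/2)^2},\qquad t^+=t+\tau(\alpha),\qquad\tau(\alpha):=-\log_2(1-\alpha/2)\le\alpha.\tag{20}
$$

*The linesearch test.* Define
$$
Q(\alpha):=\big((1-\alpha)(\xi+b)+\alpha s+\alpha^2b/4,\ (1-\alpha/2)^2\big),
$$
$$
H(\xi,s,\alpha):=\|Q(\alpha)\|-(1-\sigma\alpha)\|Q(0)\|.
$$
After division by $y^2/2$, the difference between the two sides of (3) equals $H(\xi,s,\alpha)$, up to an error of at most $|w(\xi,t)|+|w(\xi^+,t^+)|$. For any $\xi$,
$$
H(\xi,s,1)\le\tfrac14\sqrt{1+b^2}-(1-\sigma)<0\quad\text{if }-b/2\le s\le0.\tag{21}
$$

Now let $|\xi|\le b/2$ and $s\ge0$. Both components of $Q(\alpha)$ are positive on $[0,1]$, and $Q''=(b,1)/2$. Hence $H$ is strictly convex in $\alpha$, and has a positive derivative in $s$ for $\alpha>0$. It vanishes at $\alpha=0$, where, with $z:=\xi+b$,
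$$
H_\alpha(\xi,s,0)=\frac{sz-(1-\sigma)(1+z^2)}{\sqrt{1+z^2}}.
$$
This is negative for $s=0$ and positive for $s=4/b$.

For all large $n$, the equation $H(\xi,s,\theta^{n-1/2})=0$ therefore has a unique root $s=S_n(\xi)\in(0,4/b)$ for each $|\xi|\le b/2$. It is smooth in $\xi$ by the implicit function theorem. By strict convexity,
$$
H(\xi,S_n(\xi),\theta^n)<0<H(\xi,S_n(\xi),\theta^j),\qquad j=0,\dots,n-1.\tag{22}
$$

*Construction of $w$.* Set
$$
\gamma:=b^2/800,\qquad\ell_0:=\lceil1/\gamma\rceil+2,\qquad P:=2\ell_0+10.
$$
Choose strictly increasing positive integers $N_i$, $i\ge0$, such that $\zeta_k\le2^{-(i+2)P}$ for all $k\ge N_i$. Let $w=0$ for $t\le0$. We define $w$ on the block $iP\le t\le(i+1)P$, writing $N=N_i$. The choices are made in the following order.

1. Take $n$ so large that (22) holds and $N\theta^n<\gamma$. Let $S:\mathbb R\to[0,4/b]$ be smooth, equal to $S_n$ on $[-b/4,b/4]$, and zero outside $(-b/2,b/2)$.

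2. For a large integer $m$, specified below, choose $\nu\in[m/\tau(\theta^n),\,m/\tau(\theta^n)+1)$ with $\nu\equiv\gamma\pmod1$. Modulo 1, a full step then adds $\gamma$ to $\nu t$, and a step of size $\theta^n$ adds a number in $[0,\theta^n)$. Choose $\ell\in[\ell_0,\ell_0+1]$ with $\nu\ell\in\mathbb Z$.

3. Let $X$ be the finite set of $t\in[0,\ell]$ with $\nu t\in\{0,2\gamma\}+\mathbb Z$. Let $\Sigma$ be the set of sums of $N$ elements, with repetitions allowed, of $\{0\}\cup\{\tau(\theta^j)\mid j\ge0\}$. The set $\Sigma+X-X$ is compact and countable. Set $T_1:=iP+3$, and choose $T_2\in[iP+\ell_0+7,\,iP+\ell_0+8]$ and $\eta\in(0,\gamma)$ such that
$$
\operatorname{dist}(T_2-T_1,\ \Sigma+X-X)>2\eta/\nu.\tag{23}
$$

4. Take a smooth 1-periodic function $\chi$ with zero mean, vanishing near the integers, such that
$$
0\le\chi\le1\ \text{ on }[0,2\gamma],\qquad\chi=1\ \text{ on }[\eta,2\gamma-\eta],\qquad-3\gamma\le\chi\le0\ \text{ on }[2\gamma,1].
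$$
This is possible because $3\gamma(1-2\gamma)>2\gamma$. Let $W$ be its primitive with $W(0)=0$.

On the two *layers* $[T_l,T_l+\ell]$, $l=1,2$, set
$$
w(\xi,t):=-\frac{\ln4}\nu S(\xi)\,W(\nu(t-T_l)),
$$
and set $w:=0$ elsewhere in the block. This function is smooth, since $W$ vanishes near the integers. Within the block, each layer is preceded by an interval of length 3, and followed by an interval of length 1, on which $w=0$.

Call $\nu(t-T_l)\bmod1$ the *phase* of a point in a layer. There $s=S\chi/(1+w_\xi)$, with $\chi$ evaluated at the phase. Since $|W|\le1$, both $w$ and $w_\xi$ tend to zero as $m\to\infty$, uniformly with respect to the choices in items 3 and 4. Take $m$ so large that
$$
|w|+|w_\xi|\le2^{-(i+1)P}\tag{24}
$$
on the block, and that the following two statements hold at points of the layers with $|\xi|\le b/4$.

- If the phase is in $[2\gamma,1)$, the full step is accepted, and $|\xi^+|\le b/8$.
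- If the phase is in $[\eta,2\gamma-\eta]$, backtracking selects $\theta^n$, and $|\xi^+-\xi|\le33\theta^n/b$.

The assertions about the stepsizes hold for large $m$ by the strict inequalities (21), (22) and compactness. The bounds on $\xi^+$ follow from (20), because $-b/32\le s\le0$ in the first case and $0\le s\le8/b$ in the second.

*Smoothness and convergence.* We have $|w|+|w_\xi|\le\min\{|y|,1/2\}$ by (24). Also $|w_t|\le(4/b)\ln4$, and $w=0$ for $|\xi|\ge b/2$. Thus $\Phi$ is smooth outside $0$. By (17) and (18), it is continuously differentiable everywhere, with $\Phi'(x,y)-\Phi'(0)=O(|y|)$. The mapping $\Pi\Phi'$ is linear, and (A) holds with $\bar v=(0,1)$. Since $s$ is bounded, (19) gives (a).

Algorithm 2.1 is well defined for $y_0\ne0$, and its iterates are bounded by (19). If $\sum\alpha_k<\infty$, they remain in a compact subset of $\{y\ne0\}$. On such a set the accepted stepsizes are bounded away from zero, a contradiction. Hence $\sum\alpha_k=\infty$ and $y_k\to0$. The relation $x_{k+1}=(1-\alpha_k)x_k+\alpha_kO(y_k^2)$ then gives $x_k\to0$.

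*Counting the iterates.* Let $iP\ge t_0$. We claim that block $i$ contains more than $N=N_i$ iterates. Suppose that it does not.

Call an iterate in a layer *exceptional* if its phase is within $\eta$ of $0$ or $2\gamma$, modulo 1. The $t$-values of any two iterates in the block differ by an element of $\Sigma$. By (23), at least one of the two layers therefore contains no exceptional iterate. Denote it by $[T,T+\ell]$.

Some iterate has $t\in[T-3,T-2]$. There $s=0$, the full step is accepted by (21), and it gives $\xi=0$. By (20), further steps taken from points before the layer preserve $\xi=0$. So the first iterate in the layer has $\xi=0$ and $t\le T+1$.

Since $33N\theta^n/b<b/8$, the two statements above show by induction that all iterates in the layer have $|\xi|\le b/4$. Each takes the short step $\theta^n$ if its phase is in $(0,2\gamma)$, and the full step otherwise. All the short steps together add less than $\gamma$ to $t$, and less than $\gamma$ to the phase.

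The phase advances by at most $\gamma$ in each step, and by exactly $\gamma$ in a full step. It therefore enters $[0,\gamma]$ after at most $\lceil1/\gamma\rceil$ full steps. From then on it stays below $2\gamma$, and only short steps occur. Thus $t$ remains below
$$
T+1+\lceil1/\gamma\rceil+\gamma<T+\ell,
$$
and the sequence cannot leave the layer. This contradicts $t_k\to\infty$ and proves the claim.

For large $i$ and $N_i\le k\le N_{i+1}$, the claim applied to block $i+1$ gives $t_k\le(i+2)P$. Hence $\|u^k\|\ge2^{-(i+2)P}\ge\zeta_k$. □

*Remark 6.1* These slowdowns are caused by the use of the residual as a merit function. Under (A), the proof of Lemma 3.1 gives, for the basic Newton direction,
$$
\Phi'(u)^{-1}\Phi(u+v)=u_2/8+O(qr),\qquad\Phi'(u)^{-1}\Phi(u)=u_2/2+O(qr).
$$
So the natural monotonicity test of [2], which compares the norms of these two vectors, accepts the full step on a small enough set $K_{\varepsilon,\delta}$.

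## 7 Applications to Nonlinear Complementarity Problems

Consider the problem
$$
u\ge0,\qquad F(u)\ge0,\qquad\langle u,F(u)\rangle=0.\tag{25}
$$
As in [4, 13], reformulate it as $\Phi(u):=\psi(u,F(u))=0$, where the function $\psi(a,b):=2ab-(\min\{0,a+b\})^2$ of [3] is applied componentwise. In this section, the subscript $i$ denotes a coordinate.

Let $F'$ be Lipschitz-continuous near a solution $\bar u$, and let $I_0:=\{i\mid\bar u_i=F_i(\bar u)=0\}$. With $e^i$ denoting the coordinate vectors, the rows of $\Phi'$ are
$$
\Phi_i'(u)=\psi_a(u_i,F_i(u))e^i+\psi_b(u_i,F_i(u))F_i'(u).
$$
They are Lipschitz-continuous near $\bar u$, and those with $i\in I_0$ vanish at $\bar u$. Suppose that the other rows are linearly independent at $\bar u$, which is condition (57) of [4]. Then $\Pi$ selects the rows in $I_0$.

These rows are strongly semismooth at $\bar u$. If $F_i'(u)$ is replaced by $F_i'(\bar u)$, this follows from the composition rule [11, Sect. 1.4], since $\psi'$ is piecewise linear. The remainder is a product of two Lipschitzian factors vanishing at $\bar u$. It is $O(\|u-\bar u\|^2)$ and has generalized Jacobians of order $O(\|u-\bar u\|)$, so it is strongly semismooth as well. Thus Theorems 3.1 and 5.1 apply whenever $\Phi$ is 2-regular in a nonzero null direction.

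The lower bounds also occur in this class of problems.

*Example 7.1* Let $f(x,y)$ be the first component of the mapping in Example 4.1. Near $\bar u=(1,0)$, define
$$
F(1+x,y):=\Big(\frac{2f(x,y)}{1+x},\ y\Big).
$$
Then $F(\bar u)=0$, so $\bar u$ solves (25) and violates strict complementarity. The Jacobian $F'$ is Lipschitz-continuous near $\bar u$, and $F'(\bar u)=\operatorname{diag}(2,1)$. In particular, $F$ is strongly monotone near $\bar u$.

Near $\bar u$, the reformulation is
$$
\Phi(1+x,y)=4\big(f(x,y),\ y|y|/2\big).
$$
It satisfies (A) and (L) with the same $\kappa$. On $\{y>0\}$, which the iterates do not leave, it is four times the mapping in Example 4.1. Hence Theorems 4.1 and 4.2 hold for this problem, with the respective values of $\ell$.

Taking $f$ from (17) instead gives a continuously differentiable, locally strongly monotone $F$ whose Jacobian is calm at $\bar u$. For it, assertions (a) and (b) of Theorem 6.1 hold for all starting points near $\bar u$ with $y>0$.

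## 8 Conclusions

Calmness of the derivative and strong semismoothness of its singular part are enough for convergence of full-step perturbed Newton methods along a null direction of 2-regularity. They are not enough for a linesearch on the Euclidean residual to preserve any rate of convergence. Lipschitz continuity of the derivative restores linear convergence, and the Armijo threshold for full steps is then $1-\kappa/4$. The worst-case number of iterations per halving of the error is of order $\kappa$ for backtracking with fixed $\theta$ and $\sigma<3/4$, and of order $\sqrt\kappa$ for the best monotone choice of stepsizes in $(0,1]$. Whether the latter order can be attained by a practical linesearch is not settled here.
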